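# A Short Proof of the Self-Concordant Tree Property for Stochastic Convex Programs, with One Parameter Corrected

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mehrotra stated that the barrier recourse and objective functions of a multistage stochastic convex program form self-concordant families whose complexity values add up over the scenario tree. We give a short proof in their setting: finitely many scenarios, compact convex sets with self-concordant barriers, and complete recourse. Each function in the tree is the value of a single barrier problem, and one orthogonality relation yields the required derivatives. Four of the five parameter functions are as they stated. The fifth, $\sigma(\mu)=1/(2\mu)$, is false in general. We prove the theorem with $\sigma(\mu)=(1+2\sqrt\vartheta)/(2\mu)$, where $\vartheta$ is the total complexity value of the subtree, and show that the order $\sqrt\vartheta$ is necessary. Their bounds on first stage Newton iterations, which assume exact subproblem solutions, hold unchanged.

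## 1 Introduction

We revisit the self-concordance theory behind interior point decomposition for stochastic convex optimization. The basic model is the two-stage problem with $K$ scenarios,

$$
\begin{aligned}
&\min\Big\{c^Tx+\sum_{k=1}^K\bar\eta^k(x)\ :\ x\in G^0,\ Ax=b\Big\},\\
&\bar\eta^k(x):=\min\big\{(d^k)^Ty^k\ :\ y^k\in G^k,\ Q^ky^k=q^k+T^kx\big\},
\end{aligned}\tag{1}
$$

where the scenario probabilities are included in the costs $d^k$.

We make the following assumptions throughout. The sets $G^0,\dots,G^K$ are compact and convex with nonempty interiors. The matrices $A$ and $Q^k$ have full row rank. The system $Ax=b$ has a solution in $\operatorname{int}G^0$. For every $x\in\operatorname{int}G^0$, the $k$th second stage system has a solution in $\operatorname{int}G^k$ (*complete recourse*). Relative interiors give nothing more general: take coordinates in the affine hulls and delete the equations that become redundant.

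Zhao [15] showed that the logarithmic barrier recourse functions of two-stage linear programs form self-concordant families. Mehrotra and Özevin [6, 7] treated semidefinite and quadratic programs. Chen and Mehrotra [4] considered arbitrary self-concordant barriers and any number of stages. Their main result [4, Theorem 5.3] says that the barrier recourse function and the barrier objective function at each node of the scenario tree form self-concordant families. We prove this in Theorem 5.1 with the parameter functions

$$
\alpha(\mu)=\mu,\qquad \gamma(\mu)=\nu(\mu)=1,\qquad \xi(\mu)=\frac{\sqrt\vartheta}{\mu},\qquad \sigma(\mu)=\frac{1+2\sqrt\vartheta}{2\mu},\tag{2}
$$

where $\vartheta$ is the sum of the complexity values in the subtree of the node.

**The statement printed in [4] has $\sigma(\mu)=1/(2\mu)$, and in that form it is false.** Proposition 3.1 gives two-stage counterexamples, which also show that $\sigma$ in (2) is best possible up to an absolute constant. The other four parameters, including the additive complexity value $\xi$, are those of [4]. A smaller correction is that the Hessian of a recourse function is nondegenerate only when $T^k$ is injective. Neither correction affects the iteration bounds of [4], which we also prove. These comments concern the report [4]. We have not compared it with the later two-stage article [5].

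The argument in [4] inverts the KKT matrix and differentiates the resulting matrix formulas. It then combines scenarios through block matrix estimates, and climbs the tree by an induction that alternates summation and minimization. We replace these steps with two observations.

1. Every function in the tree has the form of a single second stage recourse function. No estimate has to be passed from one stage to the next.
2. In the Hessian metric of the barrier, the derivative $s$ of the minimizer with respect to $x$ is orthogonal to the null space of the constraints. The derivatives of $s$ lie in that null space, so they drop out and need never be computed.

The proof of the main theorem consists of Lemma 2.1, Theorem 2.1 and the reformulation in Section 5.2. Beyond elementary calculus it uses only the implicit function theorem.

Several ingredients are known. The first observation is the classical deterministic equivalent [2], applied to a subtree. For fixed $\mu$, partial minimization is known to preserve self-concordance; see Chares [3] and Nesterov [10]. Our formulas for the derivatives in $x$ appear in [4, Lemma 2.2], where they are obtained by matrix calculus. Pirau and Hildebrand [12, Lemma 3 and Proposition 1], building on Zhang, Fu and Dai [14], derive such formulas for a fixed barrier by a short tangency argument and also record the orthogonality relation. Necoara and Suykens [8, Lemma 3.5] obtain the value of $\sigma$ in (2) for barrier Lagrangian dual functions, by differentiating inverse matrices. Our contribution is to handle $x$, $\mu$ and the whole tree in one calculation without such matrix formulas.

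Section 2 contains this calculation. Section 3 applies it to the first stage objective and gives the counterexample. Section 4 analyzes the short and long step algorithms. Section 5 treats the multistage problem, and Section 6 concludes.

## 2 Two-Stage Stochastic Convex Programs

### 2.1 The Barrier Recourse Problem

Let $B^k$ be a barrier for $G^k$ with complexity value $\vartheta^k$, $k=0,\dots,K$, as defined below. For $\mu>0$, the barrier version of (1) minimizes $f(\cdot,\mu)$ subject to $Ax=b$, where

$$
f(x,\mu):=c^Tx+\mu B^0(x)+\sum_{k=1}^K\eta^k(x,\mu),\tag{3}
$$

$$
\eta^k(x,\mu):=\min\big\{(d^k)^Ty^k+\mu B^k(y^k)\ :\ Q^ky^k=q^k+T^kx\big\}.\tag{4}
$$

**Definition 2.1** ([11]). Let $G$ be a compact convex set with nonempty interior. A $C^3$ function $B:\operatorname{int}G\to\mathbb R$ is a *barrier with complexity value $\vartheta$* if $\nabla^2B$ is positive definite, $B\to\infty$ at the boundary of $G$, and, for all $y\in\operatorname{int}G$ and all $e$,

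$$
|\nabla^3B(y)[e,e,e]|\le2\|e\|^3,\qquad |\nabla B(y)^Te|\le\sqrt\vartheta\,\|e\|,\tag{5}
$$

where $\|e\|^2:=e^T\nabla^2B(y)e$.

A sum $\sum_jB^j(y^j)$ of barriers in separate variables is a barrier for the product set, with complexity value $\sum_j\vartheta^j$. Indeed, for $a_j\ge0$,

$$
\sum a_j^3\le\Big(\sum a_j^2\Big)^{3/2},\qquad \sum\sqrt{\vartheta^j}\,a_j\le\Big(\sum\vartheta^j\Big)^{1/2}\Big(\sum a_j^2\Big)^{1/2}.
$$

For a function of $(x,\mu)$, we write $\nabla$ for differentiation in $x$ and a prime for differentiation in $\mu$.

**Definition 2.2** ([11], in the form used in [4]). Let $\Omega$ be open and convex. The functions $\psi(\cdot,\mu)$, $\mu>0$, form a *(strongly) self-concordant family* on $\Omega$ with positive parameter functions $\alpha,\gamma,\nu,\xi,\sigma$, the first three of class $C^1$, if the following hold for all $x\in\Omega$, $\mu>0$ and $h$.

*(SCF1)* The function $\psi$ is continuous, convex and $C^3$ in $x$, and $C^2$ in $\mu$.

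*(SCF2)* The function $\psi(\cdot,\mu)$ tends to $\infty$ at boundary points of $\Omega$, and $|\nabla^3\psi[h,h,h]|\le2\alpha^{-1/2}(\nabla^2\psi[h,h])^{3/2}$.

*(SCF3)* The derivatives $\nabla\psi$ and $\nabla^2\psi$ are $C^1$ in $\mu$, and

$$
\big|\{\nabla\psi[h]\}'-\{\ln\nu\}'\,\nabla\psi[h]\big|\le\xi\,\alpha^{1/2}\,(\nabla^2\psi[h,h])^{1/2},\tag{6}
$$

$$
\big|\{\nabla^2\psi[h,h]\}'-\{\ln\gamma\}'\,\nabla^2\psi[h,h]\big|\le2\sigma\,\nabla^2\psi[h,h].\tag{7}
$$

We call the family *nondegenerate* if $\nabla^2\psi$ is positive definite.

### 2.2 Derivatives of the Barrier Recourse Function

Consider any function of the form

$$
\rho(x,\mu)=\min\{d^Ty+\mu B(y)\ :\ Qy=q+Tx\},\tag{8}
$$

where $B$ is a barrier for $G$ with complexity value $\vartheta$ and $Q$ has full row rank. We always take such a function on its natural domain

$$
\Omega=\{x:\ q+Tx\in Q(\operatorname{int}G)\}.
$$

This set is convex, and it is open because $Q$ is onto. For $x\in\Omega$ there is a unique minimizer $y^*=y^*(x,\mu)$, because $G$ is compact and $B$ is strictly convex and tends to $\infty$ at the boundary.

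Fix a direction $h$. All derivatives of $B$ are evaluated at $y^*$, and we put

$$
g:=\nabla B,\qquad r:=d+\mu g,\qquad \langle e_1,e_2\rangle:=e_1^T\nabla^2B\,e_2,\qquad s:=\nabla y^*[h],\qquad v:=(y^*)'.
$$

**Lemma 2.1.** *On $\Omega\times(0,\infty)$ the map $y^*$ is $C^2$ and $\rho$ is $C^3$. We have $Qs=Th$, $Qv=0$, and*

$$
r^Te=0,\qquad \langle s,e\rangle=0,\qquad \mu\langle v,e\rangle=-g^Te\qquad\text{for all }e\in\ker Q.\tag{9}
$$

*Moreover,*

$$
\nabla\rho[h]=r^Ts,\qquad \nabla^2\rho[h,h]=\mu\|s\|^2,\qquad \nabla^3\rho[h,h,h]=\mu\nabla^3B[s,s,s],\tag{10}
$$

$$
\{\nabla\rho[h]\}'=g^Ts,\qquad \{\nabla^2\rho[h,h]\}'=\|s\|^2+\mu\nabla^3B[s,s,v].\tag{11}
$$

**Proof:** Choose $P$ with $QP=I$, and let the columns of $N$ be a basis of $\ker Q$. Feasible points have the form $y=P(q+Tx)+Nw$, and $y^*$ is characterized by $N^T(d+\mu\nabla B(y))=0$. This is a $C^2$ equation whose Jacobian in $w$, namely $\mu N^T\nabla^2B\,N$, is positive definite. By the implicit function theorem, $y^*$ is $C^2$. (If $\ker Q=\{0\}$, then $y^*$ is affine.)

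The optimality condition is the first identity in (9). Differentiating it along $h$ and in $\mu$, with $e$ fixed, gives the other two. Differentiating $Qy^*=q+Tx$ gives $Qs=Th$ and $Qv=0$. Hence

$$
\nabla\rho[h]=r^Ts=r^TPTh,\qquad \rho'=B(y^*)+r^Tv=B(y^*).
$$

The rightmost expressions are $C^2$, so $\rho$ is $C^3$.

Since $Qs=Th$ is constant, every first derivative of $s$ lies in $\ker Q$. By (9), both $r^T(\cdot)$ and $\langle s,\cdot\rangle$ vanish there. *We may therefore differentiate $r^Ts$ and $\mu\langle s,s\rangle$ as if $s$ were constant.*

Differentiating $r^Ts$ along $h$ gives $\mu\langle s,s\rangle$, and differentiating this along $h$ gives $\mu\nabla^3B[s,s,s]$. This proves (10). Differentiating the same two expressions in $\mu$ gives $g^Ts+\mu\langle v,s\rangle$ and $\|s\|^2+\mu\nabla^3B[s,s,v]$. Since $v\in\ker Q$, we have $\langle v,s\rangle=0$, and (11) follows. □

### 2.3 The Barrier Recourse Function as a Self-Concordant Family

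**Theorem 2.1.** *Every function $\rho$ of the form (8) is a self-concordant family on $\Omega$ with the parameters (2). It is nondegenerate if and only if $T$ is injective.*

**Proof:** We need two estimates:

$$
\mu\|v\|\le\sqrt\vartheta,\qquad |\nabla^3B[s,s,v]|\le2\|s\|^2\|v\|.\tag{12}
$$

For the first, take $e=v$ in (9) to get $\mu\|v\|^2=-g^Tv\le\sqrt\vartheta\|v\|$.

The second is a standard bound for symmetric trilinear forms [1, 11], and orthogonality lets us check it directly. Write $C(e)=\nabla^3B[e,e,e]$. For orthonormal $e_1,e_2$,

$$
18\,\nabla^3B[e_1,e_1,e_2]=C(\sqrt3e_1+e_2)-C(\sqrt3e_1-e_2)-2C(e_2).
$$

By (5), the right side has absolute value at most $16+16+4=36$. Since $\langle s,v\rangle=0$, scaling gives the estimate.

Now (5) and (10)–(12) give

$$
\begin{aligned}
|\nabla^3\rho[h,h,h]|&\le2\mu\|s\|^3=2\mu^{-1/2}\,(\nabla^2\rho[h,h])^{3/2},\\
|\{\nabla\rho[h]\}'|&\le\sqrt\vartheta\,\|s\|=\frac{\sqrt\vartheta}{\mu}\,\mu^{1/2}\,(\nabla^2\rho[h,h])^{1/2},\\
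|\{\nabla^2\rho[h,h]\}'|&\le(1+2\sqrt\vartheta)\|s\|^2=\frac{1+2\sqrt\vartheta}{\mu}\,\nabla^2\rho[h,h].
\end{aligned}
$$

These are the three inequalities of Definition 2.2. Smoothness and convexity follow from Lemma 2.1. If $x$ tends to a boundary point of $\Omega$, then every limit point of $y^*$ lies on the boundary of the compact set $G$, so $\rho\to\infty$.

Finally, if $Th\ne0$ then $s\neq0$, so $\nabla^2\rho[h,h]>0$. If $Th=0$ then $\rho$ is constant along $h$. □

The same formulas give $\rho''=g^Tv=-\mu\|v\|^2\in[-\vartheta/\mu,0]$, which is the concavity estimate of [4, Lemma 2.4].

## 3 The First Stage Objective Function

Theorem 2.1 applies directly to each $\eta^k$. It also applies to $f$. Let $\tilde\vartheta:=\sum_{k=0}^K\vartheta^k$.

**Theorem 3.1.** *The function $f$ is a nondegenerate self-concordant family on $\operatorname{int}G^0$, with the parameters (2) for $\vartheta=\tilde\vartheta$.*

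**Proof:** Put $y=(y^0,\dots,y^K)$, $d=(c,d^1,\dots,d^K)$ and $B(y)=\sum_kB^k(y^k)$. Then $f(x,\mu)$ is the minimum of $d^Ty+\mu B(y)$ subject to

$$
y^0=x,\qquad Q^ky^k-T^ky^0=q^k\quad(k=1,\dots,K).\tag{13}
$$

The constraint matrix is block triangular with diagonal blocks of full row rank, so it has full row rank. Thus $f$ has the form (8) with $T$ injective. Its domain is $\operatorname{int}G^0$ by complete recourse. □

The value $\sigma=1/(2\mu)$ in [4] comes from inequality (29) there. That step applies a bound on the $\mu$-derivative of $\mu\nabla^2B(y)$ at fixed $y$ to the derivative of $\mu\nabla^2B(y^*(x,\mu))$. It thereby omits the term $\mu\nabla^3B[s,s,v]$ of (11). This term can dominate.

**Proposition 3.1.** *For every integer $m\ge2$ there is a problem (1) satisfying our assumptions, with $K=1$ and $\tilde\vartheta=2m^2+4$, that has the following property. If either $\eta^1$ or $f$ satisfies (7) with $\gamma\equiv1$, then $\sigma(1)\ge0.45\,m$. In particular, $\sigma(1)>1/2$ and $\sigma(1)\ge\frac14\sqrt{\tilde\vartheta}$.*

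**Proof:** Take $G^0=[-1,1]$, $B^0(x)=-\ln(1-x^2)$ and $c=0$, with no first stage equation. In the second stage take the triangle $G^1=\{(u,w):|u|\le w\le1\}$, the equation $u=x$, the cost $-2(m^2-1)w$, and

$$
B^1(u,w)=-\ln(w-u)-\ln(w+u)-2m^2\ln(1-w).
$$

These are the logarithmic barriers of $2$ and $2m^2+2$ linear inequalities, counted with repetition. Complete recourse holds.

The optimal $w$ is an even function of $x$. At $x=0$ and $h=1$ we therefore have $s=(1,0)$, and (10) gives

$$
\nabla^2\eta^1(0,\mu)=\frac{2\mu}{w^2},\qquad\text{where}\qquad\frac{m^2}{1-w}-\frac1w=\frac{m^2-1}{\mu}.
$$

At $\mu=1$ the solution is $w=1/(m+1)$. Differentiating the equation for $w$ gives $2(m+1)^2w'=-(m^2-1)$, so $w'/w=-(m-1)/2$. Hence, at $(x,\mu)=(0,1)$,

$$
\frac{\{\nabla^2\eta^1\}'}{\nabla^2\eta^1}=1-\frac{2w'}{w}=m,\qquad
\frac{\{\nabla^2f\}'}{\nabla^2f}=\frac{2+2m(m+1)^2}{2+2(m+1)^2}\ge0.9\,m.
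$$

Inequality (7) bounds the corresponding ratio by $2\sigma(1)$. The last assertion follows from $m\ge2$ and $\tilde\vartheta\le3m^2$. □

## 4 Interior Decomposition Algorithms for the Two-Stage Problem

Because $\sigma$ has changed, we verify that the iteration bounds of [4] remain valid with the same algorithmic constants. As in [4], subproblems are solved exactly and only first stage Newton steps are counted.

Call $x$ *strictly feasible* if $x\in\operatorname{int}G^0$ and $Ax=b$. At such a point, let $\Delta x$ be the Newton step for $f(\cdot,\mu)$ on $\{Ax=b\}$. The Newton decrement of $f/\mu$ on this affine space is

$$
\delta(x,\mu):=\Big(\frac1\mu\nabla^2f[\Delta x,\Delta x]\Big)^{1/2}=\max_{0\ne h\in\ker A}\frac{|\nabla f[h]|}{(\mu\nabla^2f[h,h])^{1/2}},\tag{14}
$$

with $\delta=0$ if $\ker A=\{0\}$. Put $\kappa:=(2-\sqrt3)/2$, so that $(2\kappa/(1-2\kappa))^2=\kappa$.

**Algorithm 1** (the prototype algorithm of [4]). Choose $\theta\in(0,1)$ and $0<\epsilon<\mu^0$. Start with $\mu=\mu^0$ and a strictly feasible $x$ satisfying $\delta(x,\mu^0)\le\kappa$. While $\mu>\epsilon$, do the following.

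1. Replace $\mu$ by $\theta\mu$.
2. While $\delta(x,\mu)>2\kappa$, replace $x$ by $x+\Delta x/(1+\delta(x,\mu))$.
3. If $\delta(x,\mu)>\kappa$, replace $x$ by $x+\Delta x$.

We use three textbook facts [9, Theorems 4.1.12–4.1.14 and 4.2.7]. Let $F$ be a $C^3$ function on a bounded, relatively open convex subset of an affine space. Suppose that $F$ has positive definite Hessian, satisfies the first inequality in (5), and tends to $\infty$ at the boundary. Let $\lambda$ be its Newton decrement at a point $y$.

- **(N1)** The Newton step damped by $1/(1+\lambda)$ stays in the domain and decreases $F$ by at least $\lambda-\ln(1+\lambda)$.
- **(N2)** If $\lambda<1$, then $F(y)-\min F\le-\lambda-\ln(1-\lambda)$. The full Newton step stays in the domain, and the new decrement is at most $(\lambda/(1-\lambda))^2$.
- **(N3)** If $F(y)=d^Ty/\mu+B(y)$ for a barrier $B$ with complexity value $\vartheta$, and $\lambda\le\beta<1$, then $d^Ty$ exceeds its infimum over the domain by at most $\mu\big(\vartheta+\beta(\beta+\sqrt\vartheta)/(1-\beta)\big)$.

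We also use the standard fact that complexity values are at least $1$ [11].

By Theorem 3.1, (N1) and (N2) apply to $f/\mu$. In particular, Step 3 always restores $\delta\le\kappa$. For the rest of this section, the notation of Section 2.2 refers to the representation (13) of $f$.

### 4.1 Short Step Algorithm and Complexity

**Theorem 4.1.** *Let $\theta=1-\tau/\sqrt{\tilde\vartheta}$ with $0<\tau\le0.1$. Algorithm 1 takes at most one Newton step per update of $\mu$. It reaches $\mu\le\epsilon$ and $\delta(x,\mu)\le\kappa$ within $\lceil\tau^{-1}\sqrt{\tilde\vartheta}\,\ln(\mu^0/\epsilon)\rceil$ first stage Newton steps.*

**Proof:** It suffices to show that $\delta(x,\bar\mu)\le\kappa$ implies $\delta(x,\theta\bar\mu)\le2\kappa$. Fix $x$ and $0\ne h\in\ker A$, and put $p(\mu):=\nabla f[h]/\|s\|$. The quotient in (14) equals $|p|/\mu$.

By (10) and (11), $\{\|s\|^2\}'=\nabla^3B[s,s,v]$. Hence (11) and (12) give

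$$
|p'|\le\frac{|g^Ts|}{\|s\|}+\frac{|p|}{\mu}\,\mu\|v\|.
$$

Since $\langle s,v\rangle=0$ and $g^Tv=-\mu\|v\|^2$, Bessel's inequality and (5) give $(g^Ts/\|s\|)^2+(\mu\|v\|)^2\le\tilde\vartheta$. By the Cauchy–Schwarz inequality,

$$
|p'|\le\sqrt{\tilde\vartheta}\,\sqrt{1+(p/\mu)^2}.
$$

Suppose that $|p(\mu)|=2\kappa\mu$ for some $\mu\in[\theta\bar\mu,\bar\mu]$, and take the largest such $\mu$. Then $\mu\ge0.9\bar\mu$, and integration over $[\mu,\bar\mu]$ yields

$$
1.8\,\kappa\bar\mu\le|p(\mu)|\le\kappa\bar\mu+0.1\,\bar\mu\sqrt{1+4\kappa^2}.
$$

This is impossible, since $0.8\kappa>0.107$ and $0.1\sqrt{1+4\kappa^2}<0.104$. By continuity, $|p|/\mu<2\kappa$ on the whole interval. □

### 4.2 Long Step Algorithm and Complexity

Let $E:=\{y:\ Qy=q+Tx\text{ for some }x\text{ with }Ax=b\}$. The optimal value of (1) is $z^*=\min\{d^Ty:y\in G\cap E\}$, where $G=\prod_kG^k$. Define

$$
F_\mu(y):=d^Ty/\mu+B(y),\qquad y\in E\cap\operatorname{int}G.
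$$

The next lemma lets us apply the classical long step argument (see [11, 13]) to $F_\mu$. It also justifies stopping when $\mu$ is small.

**Lemma 4.1.** *Let $x$ be strictly feasible with $\delta(x,\mu)\le\kappa$, and let $y=y^*(x,\mu)$. Then*

$$
F_\mu(y)-\min F_\mu\le0.01,\qquad d^Ty-z^*\le1.2\,\tilde\vartheta\mu.
$$

**Proof:** A direction $e$ of $E$ satisfies $Qe=Th$ for some $h\in\ker A$. Thus $e-s\in\ker Q$, and (9) gives $r^Te=r^Ts$ and $\|s\|\le\|e\|$. By (10) and (14),

$$
|\nabla F_\mu(y)[e]|=|r^Ts|/\mu\le\kappa\|s\|\le\kappa\|e\|.
$$

So the Newton decrement of $F_\mu$ at $y$ is at most $\kappa$. Apply (N2) and (N3), using $\tilde\vartheta\ge1$, $-\kappa-\ln(1-\kappa)<0.01$ and $\kappa(1+\kappa)/(1-\kappa)<0.2$. □

**Theorem 4.2.** *For any $\theta\in(0,1)$, Algorithm 1 takes at most $2+40\tilde\vartheta(1/\theta-1)$ Newton steps in each of its $\lceil\ln(\mu^0/\epsilon)/\ln(1/\theta)\rceil$ updates of $\mu$. For fixed $\theta$, the total is $O(\tilde\vartheta\lceil\ln(\mu^0/\epsilon)\rceil)$.*

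**Proof:** Let $\delta(x,\mu)\le\kappa$, $y=y^*(x,\mu)$ and $\mu^+=\theta\mu$. Take any strictly feasible $\hat x$ and put $\hat y=y^*(\hat x,\mu^+)$. The point $y$ is feasible in the problem defining $f(x,\mu^+)$, so Lemma 4.1 gives

$$
\begin{aligned}
\frac{f(x,\mu^+)-f(\hat x,\mu^+)}{\mu^+}&\le F_{\mu^+}(y)-F_{\mu^+}(\hat y)\\
&=F_\mu(y)-F_\mu(\hat y)+\Big(\frac1\theta-1\Big)\frac{d^T(y-\hat y)}{\mu}\\
&\le0.01+1.2\,\tilde\vartheta\Big(\frac1\theta-1\Big).
\end{aligned}
$$

By (N1), each damped step decreases $f(\cdot,\mu^+)/\mu^+$ by at least $2\kappa-\ln(1+2\kappa)>0.03$. At most one full step follows the damped steps. □

## 5 Multistage Stochastic Convex Programs

### 5.1 The Multistage Barrier Recourse Problem

Consider a finite scenario tree. For a node $i$, let $a(i)$ be its parent, $\mathcal D(i)$ its set of children, and $\mathcal S(i)$ the subtree consisting of $i$ and all its descendants. Node $i$ has a decision $x^i\in G^i$, a cost vector $c^i$, and constraints $Q^ix^i=q^i+T^ix^{a(i)}$. At the root we take $T^i=0$.

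The assumptions of Section 1 apply at each node. The set $G^i$ is compact and convex with nonempty interior, and has a barrier $B^i$ with complexity value $\vartheta^i$. The matrix $Q^i$ has full row rank. The root constraints have an interior solution. The constraints at every other node $i$ have a solution in $\operatorname{int}G^i$ whenever $x^{a(i)}\in\operatorname{int}G^{a(i)}$.

The barrier objective and recourse functions are

$$
\begin{aligned}
f^i(x,\mu)&:=(c^i)^Tx+\mu B^i(x)+\sum_{j\in\mathcal D(i)}\eta^j(x,\mu),\\
\eta^i(x,\mu)&:=\inf\{f^i(x^i,\mu)\ :\ Q^ix^i=q^i+T^ix\}.
\end{aligned}\tag{15}
$$

The domain of $f^i$ is $\operatorname{int}G^i$. The domain of $\eta^i$ is $\{x:q^i+T^ix\in Q^i(\operatorname{int}G^i)\}$, which contains $\operatorname{int}G^{a(i)}$ when $i$ is not the root. Put

$$
\tilde\vartheta^i:=\sum_{j\in\mathcal S(i)}\vartheta^j.
$$

### 5.2 The Self-Concordant Tree Property

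**Theorem 5.1.** *Under the assumptions of Section 5.1, at every node $i$ both $f^i$ and $\eta^i$ are self-concordant families with*

$$
\alpha(\mu)=\mu,\qquad\gamma(\mu)=\nu(\mu)=1,\qquad\xi(\mu)=\frac{\sqrt{\tilde\vartheta^i}}{\mu},\qquad\sigma(\mu)=\frac{1+2\sqrt{\tilde\vartheta^i}}{2\mu}.
$$

*The family $f^i$ is nondegenerate. The family $\eta^i$ is nondegenerate if and only if $T^i$ is injective.*

**Proof:** Put $y=(y^j)_{j\in\mathcal S(i)}$, $d=(c^j)_{j\in\mathcal S(i)}$ and $B(y)=\sum_{j\in\mathcal S(i)}B^j(y^j)$. Then $B$ is a barrier with complexity value $\tilde\vartheta^i$.

Once the decision at a node is fixed, the subtrees of its children share no variable or constraint. The nested infima in (15) therefore combine into one: $\eta^i(x,\mu)$ is the minimum of $d^Ty+\mu B(y)$ subject to

$$
Q^iy^i=q^i+T^ix,\qquad Q^jy^j-T^jy^{a(j)}=q^j\quad(j\in\mathcal S(i),\ j\ne i).
$$

The function $f^i(x,\mu)$ is the same minimum with the first equation replaced by $y^i=x$.

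List parents before children. In both cases the constraint matrix is then block triangular with diagonal blocks of full row rank, so it has full row rank. Thus both functions have the form (8), and Theorem 2.1 applies. The matrix multiplying $x$ is $T^i$ or $I$, respectively, padded with zero rows. This gives the nondegeneracy statements. □

### 5.3 A Decomposition Algorithm for the Multistage Problem

**Theorem 5.2.** *Under the assumptions of Section 5.1, apply Algorithm 1 to the objective function and constraints at the root, solving all later stage barrier problems exactly. Then Theorems 4.1 and 4.2 and Lemma 4.1 hold, with $\tilde\vartheta$ the sum of the complexity values over the whole tree.*

**Proof:** Section 4 used only that $f$ has the form (8) with $T$ injective, and that minimizing $d^Ty$ over $G\cap E$ is the deterministic equivalent of the stochastic program. The representation in the proof of Theorem 5.1 has both properties at the root. □

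This recovers the iteration bounds of [4, Theorems 5.4 and 5.5].

## 6 Conclusions and Future Work

The self-concordant tree property reduces to a statement about the single value function (8). Complexity values add over the tree because they add for barriers on product sets. The parameter $\sigma$ must in general grow like $\sqrt\vartheta$, but this leaves the short and long step iteration bounds intact.

We have not determined the best absolute constant in $\sigma$. Like [4], we also assume exact subproblem solutions and do not bound the work needed to obtain them. Extending the argument to inexact solutions would require an approximate form of the orthogonality relations (9).
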